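# Joint Dispatch of a Fixed Number of Ambulances Under Moderate Correlated Congestion and Local Incidents: An Additive Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redundant dispatch sends several ambulances to one patient so that at least one arrives early. Its value depends on the joint law of the arrival times, which makes the routing decisions interdependent. For any fixed number of ambulances, we give a deterministic polynomial-time scheme that maximizes expected survival to within an additive $\varepsilon$ on an arbitrary directed network. Routes are chosen at dispatch, and the survival curve satisfies a Lipschitz condition. Congestion may be correlated arbitrarily across the network, subject to a moment bound on each edge. Incidents may be arbitrarily rare and severe, provided that their dependence has bounded degree and range once congestion is given. Independent travel times satisfy both conditions. Neither the moment bound nor the range bound can be dropped unless P = NP, and the exponent of the running time must depend on $\varepsilon$ unless FPT = W[1].

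## 1. Introduction

A second ambulance helps a cardiac-arrest patient when the first is delayed and the second is not. A good pair of routes must therefore be fast and must also avoid common causes of delay. The dispatcher would like to choose the units and the routes that give the highest expected survival, net of the cost of occupying those units.

Lin, Long, and Nguyen [17] approach this decision with their IDEAL policy. IDEAL takes a primary path as given and searches a scenario set for the largest possible advantage of another path. It sends a second ambulance when that advantage exceeds a threshold. Its optimality theorem concerns this best-case advantage, which is then estimated by a local method. It gives no comparison with the dispatch that is best for the patient.

This paper shows that the best dispatch can be approximated to any fixed additive accuracy in polynomial time. The result holds for a fixed number of ambulances, under moderate congestion and local incidents as defined in Section 2. It places no other restriction on the road graph.

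### 1.1. Motivating Examples

**Issue 1: Fixing the Primary Path Loses a Constant.** Two ambulances start at $s$, and the patient is at $v^\star$. Each of the edges $s\to1$, $s\to2$, $1\to v^\star$, $2\to v^\star$ is blocked independently with probability $1/2$. The edge $1\to2$ is always open. All three routes are open with probability $1/4$, and a tiny perturbation makes $s\to1\to2\to v^\star$ the unique best one. With this primary path, the best backup raises the arrival probability to $3/8$. The other two routes together achieve $7/16$.

**Issue 2: Redundancy Contains a Disjoint-Paths Problem.** When blockages are rare, one shared edge can dominate the risk that both ambulances fail. Finding two edge-disjoint paths between prescribed terminals in a digraph is NP-complete [10]. The routes may visit the same neighborhoods in different orders, so there is no common order in which to build them.

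**Issue 3: Correlation Destroys Additivity.** With independent edges, the logarithm of the Laplace transform of a route's time is a sum over its edges. Network-wide congestion replaces this sum by one sum for each traffic state. Dependence between nearby edges breaks additivity even within a state.

### 1.2. A Menu-Based Framework for Joint Dispatch

We compute a menu of polynomially many plans, each specifying all the routes. Every possible plan is matched by a menu plan that is almost as good for all admissible survival curves at once.

**Contributions and technical innovations.** The main result is Theorem 1. It rests on three steps.

1. *Skeletons of arbitrary routes.* Any fixed number of routes of bounded total length can be cut by a bounded number of nested distance slicings. The gaps between the cut edges can be closed at negligible cost, without regard to overlap (Theorem 2).
2. *Matching in unbounded dimension.* A dynamic program with error correction approximately reproduces vector-valued additive statistics of a skeleton. The dimension affects the running time only polynomially, so the number of traffic states is unrestricted (Theorem 3).
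3. *Local statistics for dependent arrivals.* After boundedly many edges are set aside, additive statistics of this kind approximately determine the joint arrival law (Section 5).

Theorem 4 gives the complementary lower bounds. The scheme is a complexity result: its exponent is far too large for use at call time.

### 1.3. Related Work

For one route with independent edge times, Nikolova et al. [18] give a quasi-polynomial algorithm in the Gaussian case. Li and Deshpande [15] and Li and Yuan [16] give additive approximation schemes for expected utility. We borrow from [15] the approximation of a utility by a sum of exponentials. To our knowledge, no such scheme was known for two jointly chosen routes in a general digraph, even with independent edges.

Choosing several solutions and keeping the best is studied under the names segmentation [14], solution portfolios [8], and min-max-min robustness [6]. Jonáš et al. [13] study the first arrival of several agents in a Markov decision process. Our ambulances instead share one random network.

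The closest algorithmic work concerns disjoint paths. Amiri [2], Cao, Qi, and Wang [5], and Lochet, Ramanujan, and Saurabh [12] solve directed disjoint *shortest* paths for any fixed number of pairs. Zhao and Xiao [20] solve undirected minimum-sum disjoint paths for any fixed number of pairs. Cuts chosen by averaging over distance levels, and dynamic programs over the resulting boxes, appear in [2, 12]. Bookkeeping by flow balance in distance-defined regions appears in [20]. We use the same ingredients. Our routes need not be shortest in any sense, and the aim is to preserve their joint distribution.

The matching step combines Maurey's sampling argument [19] with Blackwell's approachability argument [4]. Sparse averages are used for other nonconvex expectations in [7]. Our local expansion is in the spirit of Poisson approximation with dependency neighborhoods [3].

## 2. A Survival-Based Framework for Joint Dispatch

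> **Joint-dispatch policy, verbal form.**
>
> **Inputs:** the road network, the available ambulances and their prices, a travel-time model, and a survival curve.
>
> 1. **Menu construction.** For each small set of ambulances, compute a menu of joint route plans.
> 2. **Evaluation.** Estimate the expected survival of every plan.
> 3. **Decision.** Dispatch the plan with the largest estimate net of price.

### 2.1. Travel-Time Model and Expected Utility

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $n$ nodes, possibly with parallel edges. Write $o(e)$ for the origin of edge $e$. Ambulance $i\in[K]$ starts at a node $s_i$ from which the demand node $v^\star$ is reachable. A *plan* $z=(z_1,\dots,z_K)$ consists of one simple $s_i$–$v^\star$ path for each ambulance.

The edge times $c_e\in[0,\infty]$ are random and are unknown when the plan is chosen. All ambulances experience the same realization. Ambulance $i$ arrives at time $T_i=\sum_{e\in z_i}c_e$.

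Network-wide conditions are described by a random *traffic state* $\theta$. Its possible values and their positive rational probabilities are listed in the input. Define

$$
m_e(\theta)=\mathbb E[1-\exp(-c_e)\mid\theta]+\frac1n,
\qquad
w_e=\frac1n\Big\lceil n\,(\mathbb E\,m_e^2)^{1/2}\Big\rceil .
$$

Thus $m_e$ is a softly truncated conditional mean time. We call $w_e$ the *length* of $e$ and write $\operatorname{dist}$ for directed distance under these lengths.

**Assumption 1 (Moderate congestion).** Every edge satisfies $(\mathbb E\,m_e^2)^{1/2}\;\mathbb E[1/m_e]\le\kappa$.

**Assumption 2 (Local incidents).** A symmetric neighbor relation on $\mathcal E$ is given, with the following properties.

- (a) Each edge has at most $\Delta$ neighbors. If two disjoint edge sets have no neighboring pair between them, their time vectors are independent given $\theta$.
- (b) Neighbors $e,f$ satisfy $\operatorname{dist}(o(e),o(f))\le\Delta\min\{w_e,w_f\}$.

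As an input convention, the values $\exp(-c_e)$ are rational. For each fixed $r$, their conditional joint law on any $r$ edges can be listed as a rational table in polynomial time.

**Remark 1 (Models covered).** Independent edge times satisfy both assumptions with one state, $\kappa=1$, and $\Delta=0$.

More generally, let $c_e=Z_e(\theta)\hat c_e+\xi_e$, where $\hat c_e$ is a nominal time, $Z_e>0$ is a congestion factor, and the incident delays $\xi\ge0$ are independent of $\theta$. Then $m_e=\psi_e(Z_e)$ for a nonnegative, nondecreasing, concave function $\psi_e$. Hence $\min\{1,Z_e\}\le m_e/\psi_e(1)\le\max\{1,Z_e\}$, and Assumption 1 holds with

$$
\kappa=\max_e\big(\mathbb E\max\{1,Z_e\}^2\big)^{1/2}\,\mathbb E\max\{1,1/Z_e\}.
$$

This condition restricts neither the correlations among the $Z_e$ nor the size of the $\xi_e$. For a finite distribution on the Burg scenario set of [17] with radius $\rho$, each $Z_e$ lies between the roots of $x-\log x-1=\rho$. Then $\kappa$ is bounded in terms of $\rho$ alone, in any embedding dimension.

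For $L\ge1$, let $\mathcal U_L$ be the class of coordinatewise nondecreasing functions $u:[0,1]^K\to[0,1]$ with $|u(y)-u(y')|\le L\|y-y'\|_1$. The expected utility of a plan is

$$
U(z)=\mathbb E\,u\big(\exp(-T_1),\dots,\exp(-T_K)\big).
$$

Call a survival curve *$L$-regular* if $S(t)=g(\exp(-t))$ for a nondecreasing $L$-Lipschitz function $g:[0,1]\to[0,1]$. Taking $u(y)=g(\max_i y_i)$ gives $U(z)=\mathbb E\,S(\min_iT_i)$. Logistic and exponential survival curves are regular in a suitable time unit. Other members of $\mathcal U_L$ can also reward the arrival of a second crew.

### 2.2. Near-Optimality of the Policy

**Theorem 1 (Approximation scheme for joint dispatch).** *Fix $K,\kappa,\Delta,L$, and $\varepsilon\in(0,1]$. Under Assumptions 1–2, the following tasks take deterministic polynomial time.*

1. *Compute a menu of plans such that, for every plan $z^\star$, some menu plan $z$ satisfies $U(z)\ge U(z^\star)-\varepsilon$ simultaneously for all $u\in\mathcal U_L$.*
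2. *Given a polynomial-time computable $u\in\mathcal U_L$, find a plan with $U(z)\ge\max_{z'}U(z')-\varepsilon$.*

**Corollary 1 (Selective dispatch and deadlines).** *Fix $\kappa,\Delta,\varepsilon$ and let Assumptions 1–2 hold.*

1. *Fix $L$ and $p_{\min}>0$, and let $S$ be an $L$-regular, polynomial-time computable survival curve. Consider a fleet of any size in which each unit has a price of at least $p_{\min}$. In polynomial time, one can choose a nonempty set of units and their routes to maximize expected survival minus total price within $\varepsilon$.*
2. *Fix $K$ and take the deadline as the time unit. In polynomial time, one can find a plan for which $\mathbb P(\min_iT_i\le1+\varepsilon)$ is at least the optimal value of $\mathbb P(\min_iT_i\le1)$ minus $\varepsilon$.*

Sections 3–5 construct the menu. All proofs are in the appendices.

## 3. Route Skeletons by Distance Slicing

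This section describes routes by pieces that have few connections to one another. Fix a set $I\subseteq[K]$ of active ambulances.

### 3.1. Tiles and Repairs

A *traversal* is a pair $(i,e)\in I\times\mathcal E$. It has length $w_e$, and $w(F)$ denotes the total length of a set $F$ of traversals. A *partial plan* $H$ is the set of traversals made by one route for each $i\in I$.

The *footprint* of $(i,e)$ consists of the endpoints of $e$ and the origins of its neighbors. It has at most $\Delta+2$ nodes. A traversal *meets* $X\subseteq\mathcal V$ if its footprint intersects $X$. It *straddles* $X$ if it meets both $X$ and $\mathcal V\setminus X$. Let $\partial_FX$ be the set of members of $F$ that straddle $X$.

**Definition 1 (Tiling).** A *tile* is a pair $(X,B)$, where $X\neq\emptyset$ and $B$ is a set of traversals that straddle $X$. Tiles $(X_j,B_j)$ form a *tiling* of $(X,B)$ if the $X_j$ partition $X$ and their *skeleton* $F=\bigcup_jB_j$ satisfies

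$$
\partial_FX_j=B_j\ \text{ for all }j,\qquad \partial_FX=B .
$$

A *repair* of a tile $\tau=(X,B)$ assigns a nonnegative integer flow in $\mathcal G$ to each $i\in I$. Outside $X$, its net outflow is zero. At $v\in X$, its net outflow plus that of ambulance $i$'s traversals in $B$ equals $\mathbf 1\{v=s_i\}-\mathbf 1\{v=v^\star\}$.

Let $\operatorname{rep}(\tau)\in[0,\infty]$ be the least total length of a repair. It is computable by minimum-cost flow. Define

$$
\operatorname{size}(\tau)=\operatorname{rep}(\tau)+w(B).
$$

Finite sizes are multiples of $1/n$. The repair cost and size of a tiling are the sums over its tiles.

**Proposition 1 (Properties of tilings).**

1. *In a tiling, every skeleton traversal that meets $X_j$ belongs to $B_j$.*
2. *Replacing each tile of a tiling of $(X,B)$ by a tiling of that tile gives a tiling of $(X,B)$.*
3. *From a tiling of $(\mathcal V,\emptyset)$ with skeleton $F$ and finite repair cost $R$, one can compute a partial plan $H$ with $w(H\setminus F)\le R$ in polynomial time.*
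4. *For a partial plan $H$ and a partition $\{X_j\}$ of $X$, the tiles $(X_j,\partial_HX_j)$ form a tiling of $(X,\partial_HX)$.*

### 3.2. The Slicing Theorem

A *slab* is a set $\{x:r<\operatorname{dist}(v,x)\le r'\}$, where $v\in\mathcal V$ and $-\infty\le r<r'\le\infty$. A tile $(X,B)$ is a *$q$-tile* if $X$ is an intersection of at most $q$ slabs and $|B|\le q$. There are at most $(n+1)^{3q}(K|\mathcal E|+1)^q$ such tiles.

A *slicing tree* is a rooted tree of node sets with root $\mathcal V$. Each internal set $X$ has a center $v$ and levels $-\infty=r_0<\dots<r_p=\infty$. Its children are, in order, the nonempty sets

$$
X\cap\{x:r_{j-1}<\operatorname{dist}(v,x)\le r_j\}.
$$

A *band* is the root or a union of consecutive children of one internal set.

**Theorem 2 (Bounded-depth slicing).** *Let Assumption 2 hold, and let $W\ge1\ge\delta>0$. There is a computable $q=q(K,\Delta,W,\delta)$ such that every partial plan $H$ with $w(H)\le W$ has a slicing tree of depth at most $q$ with two properties.*

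1. *For every band $X$, the pair $(X,\partial_HX)$ is a $q$-tile.*
2. *The tiles $(X,\partial_HX)$ at the leaves have total repair cost at most $\delta$.*

We call these leaf tiles the *reference tiling* of $H$. Each traversal straddles at most $\Delta+2$ leaves, so the size of this tiling is at most

$$
W'=(\Delta+3)W.
$$

The proof rests on a dichotomy. If the uncut route segments have nearby endpoints, shortest paths can replace them cheaply. Otherwise they cross many distance levels, and slicing at those levels moves a fixed amount of length into the skeleton.

## 4. Skeleton Matching by Dynamic Programming

The reference tiling depends on an unknown plan. We now compute a list that contains a substitute for it.

Suppose that every $q$-tile $\tau$ of finite size carries a given rational vector $\mathbf g(\tau)$. The vectors lie in a Euclidean space with a given rational inner product, and

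$$
\|\mathbf g(\tau)\|\le\operatorname{size}(\tau). \tag{1}
$$

The vector of a tiling is the sum of its tile vectors.

**Theorem 3 (Matching additive statistics).** *Fix $K,\Delta,W,\delta$, and $\gamma>0$, and take $q$ from Theorem 2. Given vectors satisfying (1), one can compute in polynomial time a list of tilings of $(\mathcal V,\emptyset)$ by $q$-tiles with the following property. For every partial plan $H$ with $w(H)\le W$, some listed tiling has the same size as the reference tiling of $H$, and their vectors are within distance $\gamma$. The degree of the polynomial does not depend on the dimension of the vectors.*

The proof groups the reference tiling into boundedly many chunks, each of which is small or is a single tile. It replaces the small chunks one at a time. Each replacement minimizes a linear function that approximates the inner product with the error accumulated so far.

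## 5. Arrival-Time Laws from Local Statistics

It remains to choose the tile vectors. We use the constants

$$
\begin{gathered}
\delta=\frac{\varepsilon}{(K+5)L},\qquad W=\frac{2K(\Delta+1)\kappa}{\delta},\qquad b=\lceil K^2/\delta^2\rceil,\qquad a=bK,\\
\zeta=\delta\,3^{-a},\qquad \mu=\frac{\zeta}{3a^2(\Delta^2+1)W'},\qquad \gamma=\frac{\zeta}{6a(b+1)^K}.
\end{gathered}
$$

None of them depends on the instance.

### 5.1. Reduction to Finitely Many Moments

For a traversal set $F$, put $y_i(F)=\exp(-\sum_{e:(i,e)\in F}c_e)$ for $i\in I$, and $y_i(F)=0$ otherwise. Let $U_I(F)=\mathbb E\,u(y(F))$.

**Lemma 1 (Basic estimates).** *Let Assumptions 1–2 hold, and let $u\in\mathcal U_L$.*

1. *A route of length greater than $W/K$ has $\mathbb E\exp(-T_i)\le\delta$.*
2. *Any traversal sets $F,F'$ satisfy $U_I(F')\ge U_I(F)-L\,w(F'\setminus F)$.*
3. *The Bernstein polynomial of $u$, of degree $b$ in each variable, is uniformly within $L\delta/2$ of $u$. The absolute values of its monomial coefficients sum to at most $3^a$.*

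For $\alpha\in\{0,\dots,b\}^K$, define

$$
Y_e=\prod_{i:(i,e)\in F}\exp(-c_e)^{\alpha_i},
\qquad
M_\alpha(F;\theta)=\mathbb E\Big[\prod_eY_e\,\Big|\,\theta\Big],
$$

with $0^0=1$. Fix an order on $\mathcal E$, and let $N_1(e)$ be the set of neighbors of $e$ that precede it. The local statistics are

$$
\ell_{e,\alpha}(F;\theta)=\mathbb E\Big[(1-Y_e)\prod_{f\in N_1(e)}Y_f\,\Big|\,\theta\Big],
\qquad
\ell_\alpha=\sum_e\ell_{e,\alpha}.
$$

**Lemma 2 (Local expansion).** *We have $0\le\ell_{e,\alpha}\le a\,m_e$, and $\ell_{e,\alpha}=0$ if $F$ does not use $e$. Under Assumption 2, if $w(F)\le W'$ and every edge used by $F$ has length at most $\mu$, then*

$$
\mathbb E_\theta\big|M_\alpha(F;\theta)-\exp(-\ell_\alpha(F;\theta))\big|\le\zeta/3 .
$$

Long edges need separate treatment. A *core* is a set $A$ of at most $K(W/\mu)(\Delta+1)^{\lceil W/\delta\rceil}$ traversals. Given $A$, a traversal is *ordinary* if its edge has length at most $\mu$, is not used by $A$, and has no neighbor used by $A$. A traversal that is neither ordinary nor in $A$ is *stray*. Write $F^\circ$ for the ordinary part of $F$. Assumption 2(a) gives

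$$
M_\alpha(A\cup F^\circ;\theta)=M_\alpha(A;\theta)\,M_\alpha(F^\circ;\theta). \tag{2}
$$

**Lemma 3 (Choice of the core).** *Every partial plan $H$ with $w(H)\le W$ contains a core for which the stray traversals of $H$ have total length at most $\delta$.*

### 5.2. The Menu Algorithm

Fix $I$ and a core $A$. For a tile $\tau=(X,B)$ of finite size, let $\operatorname{waste}(\tau)$ be $\operatorname{rep}(\tau)$ plus the length of the stray traversals in $B$ whose edges originate in $X$. Define

$$
\mathbf g(\tau)=\Big(\operatorname{waste}(\tau),\ \Big(\sum_{e:o(e)\in X}\ell_{e,\alpha}(B^\circ;\theta)\Big)_{\alpha,\theta}\Big). \tag{3}
$$

We use the norm

$$
\|(x,\lambda)\|^2=\frac{x^2}2+\frac1{2a^2(b+1)^K}\sum_\alpha\mathbb E_\theta\,\lambda_\alpha(\theta)^2 .
$$

**Proposition 2 (Additivity).** *The vectors (3) satisfy (1). A tiling of $(\mathcal V,\emptyset)$ with skeleton $F$ and finite repair cost $R$ has vector*

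$$
\big(R+w(\text{stray part of }F),\ (\ell_\alpha(F^\circ;\theta))_{\alpha,\theta}\big).
$$

> **Algorithm 1: Menu construction.**
>
> For every $I\subseteq[K]$ and every core $A\subseteq I\times\mathcal E$:
>
> 1. Compute the vectors (3) for all $q$-tiles of finite size.
> 2. Compute the list of tilings in Theorem 3.
> 3. Convert each tiling into routes for $I$ by Proposition 1(3).
> 4. Give the other ambulances arbitrary routes, and add the resulting plans to the menu.

Appendix D shows that this menu has the property stated in Theorem 1.

## 6. Limits of the Guarantee

Consider the task of finding a plan within an additive $\varepsilon$ of the optimum, with $L=1$.

**Theorem 4 (Lower bounds).**

1. *Unless P = NP, no algorithm is polynomial in both the input size and $1/\varepsilon$. This holds for $K=2$ and independent edges.*
2. *Unless FPT = W[1], no algorithm runs in time $f(\varepsilon)$ times a fixed polynomial in the input size, for computable $f$. This holds for $K=1$, $\kappa=3$, and $\Delta=0$.*
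3. *Without Assumption 2(b), the task is NP-hard for some fixed $\varepsilon>0$. This holds for $K=1$, one traffic state, and $\Delta=3$.*
4. *Without Assumption 1, the task is NP-hard for some fixed $\varepsilon>0$. This holds for $K=1$ and $\Delta=0$.*

## 7. Conclusions

Under moderate congestion and local incidents, expected survival can be optimized to any fixed additive accuracy over the joint routes of a fixed number of ambulances. When dispatch prices are bounded below, the same holds for the choice of which units to send. The hardness of directed disjoint paths rules out a fully polynomial scheme but does not prevent approximation.

The guarantee takes the travel-time model as known and compares plans fixed at dispatch. It does not cover rerouting during the trip. It also remains open whether two ambulances with independent edge times admit a scheme whose exponent does not depend on $\varepsilon$.

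## Appendix A. Technical Proofs for Section 3

**Proof of Proposition 1.**

(1) A skeleton traversal belongs to some $B_k$, so it meets $X_k$. If it also meets $X_j$ with $j\ne k$, it straddles $X_j$ and therefore belongs to $B_j$.

(2) Let $F$ be the original skeleton, let $F_j$ be the skeleton of the tiling of $(X_j,B_j)$, and put $F'=\bigcup_jF_j$. Then $B_j\subseteq F_j$, and every member of $F_j$ meets $X_j$.

Suppose that $h\in F_k$ meets $X_j$, where $j\ne k$. Then $h$ straddles $X_k$, so $h\in B_k\subseteq F$. Part (1) gives $h\in B_j\subseteq F_j$. Hence subsets of $X_j$ have the same boundary in $F'$ as in $F_j$.

A member of $F_j$ that straddles $X$ also straddles $X_j$, so it lies in $F$. Since $F\subseteq F'$, we get $\partial_{F'}X=\partial_FX=B$.

(3) By (1), all skeleton traversals incident with a node of $X_j$ lie in $B_j$. Add optimal repairs of all tiles to ambulance $i$'s traversals in $F$. The result is a nonnegative unit flow from $s_i$ to $v^\star$. Its support contains a simple $s_i$–$v^\star$ path, and every traversal of that path outside $F$ is paid for by a repair.

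(4) The skeleton is a subset of $H$ that contains every $\partial_HX_j$. It also contains $\partial_HX$, because a traversal that straddles $X$ straddles some $X_j$. ∎

Fix a partial plan $H$. A member of $H$ is *inner* to $X$ if its footprint lies in $X$. The inner traversals form maximal subpaths of the routes, which we call the *segments* of $X$. Let $W_X$ be their total length.

Each segment either starts its route or is preceded by a member of $\partial_HX$. Hence there are at most $K+|\partial_HX|$ segments.

Let $\operatorname{gap}(X)$ be the sum, over the segments, of the distance from the first node to the last. The segments form a repair of $(X,\partial_HX)$. So do shortest paths with the same endpoints. Therefore

$$
\operatorname{rep}(X,\partial_HX)\le\operatorname{gap}(X). \tag{4}
$$

**Lemma 4 (Level counting).** *Suppose that $X$ has $k$ segments, and let $\varphi=\operatorname{dist}(v,\cdot)$ for a node $v$. There is a function $\nu\ge0$ with $\int_{\mathbb R}\nu\le2(\Delta+1)W_X$ such that, for every real $r$, at most $k+\nu(r)$ inner traversals straddle $\{\varphi\le r\}$.*

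*Proof.* Consider a straddling traversal of an edge $e$ from $x$ to $x'$. Some node of its footprint lies on the opposite side of the level from $x$. At least one of three cases holds.

- The edge crosses upward: $\varphi(x)\le r<\varphi(x')$. Since $\varphi(x')\le\varphi(x)+w_e$, these levels have measure at most $w_e$.
- The edge crosses downward: $\varphi(x')\le r<\varphi(x)$.
- The origin of a neighbor lies on the opposite side. Assumption 2(b), applied in both directions, gives $|\varphi(x)-r|\le\Delta w_e$. These levels have measure at most $2\Delta w_e$.

Along one segment, downward crossings exceed upward crossings by at most one. Let $\nu(r)$ be twice the number of traversals in the first case plus the number in the third. ∎

**Proof of Theorem 2.** Start from the partition $\{\mathcal V\}$. While the gaps of its parts sum to more than $\delta$, perform the following round.

*One round.* Consider a part $X$ with $k\ge1$ segments. For each segment $\sigma$, let $\varphi_\sigma$ be the distance from its first node. Call a level $r$ *good for $\sigma$* if at most

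$$
J(k)=k+4(\Delta+1)kW/\delta
$$

traversals inner to $X$ straddle $\{\varphi_\sigma\le r\}$. By Lemma 4 and Markov's inequality, the other levels have measure at most $\delta W_X/(2kW)$.

Slice $X$ at all good levels of the first segment. Slice each resulting set at all good levels of the second segment, and continue through all $k$ segments. Goodness always refers to the original part $X$. Only finitely many distinct cuts occur, and the depth of the tree grows by at most $k$.

*Progress.* Let $\sigma$ run from $x$ to $x'$. It crosses every level of $\varphi_\sigma$ in $[0,\operatorname{dist}(x,x'))$ upward. A traversal that crosses a good level is not inner to any new part. A traversal of length $w_e$ crosses levels of measure at most $w_e$ upward. Thus the members of $\sigma$ that cease to be inner have total length at least

$$
\operatorname{dist}(x,x')-\frac{\delta W_X}{2kW}.
$$

Sum over all segments and parts, using $\sum_XW_X\le W$. The total inner length falls by more than $\delta-\delta/2=\delta/2$. Hence fewer than $2W/\delta$ rounds occur. At termination, (4) gives property 2.

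*Complexity of the bands.* Suppose that $K+|\partial_HX|\le k_t$ for all parts after $t$ rounds, starting from $k_0=K$. A band created from $X$ in the next round is the intersection of $X$ with at most $k_t$ slabs whose finite bounds are good levels.

A member of $H$ that straddles this band either straddles $X$, or is inner to $X$ and straddles the cut at one of those levels. We may therefore take $k_{t+1}=\lceil k_t+2k_tJ(k_t)\rceil$. The number

$$
q=\sum_{t=0}^{\lceil2W/\delta\rceil}k_t
$$

bounds the depth, the number of slabs defining each band, and the boundary of each band. ∎

## Appendix B. Technical Proofs for Section 4

**Proof of Theorem 3.** Put

$$
\beta=\frac{\gamma^2}{8W'},\qquad h=\big\lceil(4W'/\gamma)^4\big\rceil,\qquad C=1+\frac{3qW'}{\beta}.
$$

*Step 1: Linear optimization.* Define the *binary tilings* of a $q$-tile $\tau$ recursively. If $\tau$ has finite size, then $\{\tau\}$ is one. If two $q$-tiles form a tiling of $\tau$, the union of a binary tiling of each is another. These are tilings by Proposition 1(2).

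Fix a vector $\mathbf y$. For $s\in\frac1n\mathbb Z\cap[0,W']$, let $\operatorname{Val}(\tau,s)$ be the least value of $\langle\mathbf y,\mathbf g\rangle$ over binary tilings of $\tau$ of size $s$. It is the minimum of:

- $\langle\mathbf y,\mathbf g(\tau)\rangle$, if $\operatorname{size}(\tau)=s$;
- $\operatorname{Val}(\tau_1,s_1)+\operatorname{Val}(\tau_2,s-s_1)$, over all tilings of $\tau$ by two $q$-tiles and all $s_1$.

The node sets of $\tau_1$ and $\tau_2$ are strictly smaller than that of $\tau$. This recursion therefore computes all values, and minimizers where they exist, in polynomial time.

*Step 2: A dictionary.* Let $\mathcal D$ consist of $0$ and the vectors $\pm\mathbf g(\tau)/\operatorname{size}(\tau)$ for $q$-tiles of finite positive size. These vectors lie in the unit ball. Let $\mathcal Y$ consist of $2W'$ times each average of $h$ members of $\mathcal D$, with repetition allowed. This set has polynomial size.

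Every $\mathbf r\in2W'\operatorname{conv}\mathcal D$ is within $2W'/\sqrt h$ of $\mathcal Y$. To see this, sample $h$ members independently from a convex representation of $\mathbf r/(2W')$. Their average has mean squared error at most $1/h$.

*Step 3: The list.* Enumerate all tilings of $(\mathcal V,\emptyset)$ by at most $C$ $q$-tiles. For each tile, either keep it, if its size is finite, or replace it by a minimizer from Step 1 for some $s$ and some $\mathbf y\in\mathcal Y$. List all combinations of these choices. There are polynomially many, and each is a tiling by Proposition 1(2).

*Step 4: Chunks of the reference tiling.* Fix $H$ and its slicing tree. The leaf tiles within any band form a binary tiling of that band's tile. This follows by splitting off one child at a time and applying Theorem 2(1) and Proposition 1(4). Call the total size of these leaf tiles the *load* of the band.

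Starting at the root, divide every internal set of load $s>\beta$ as follows. A child of load greater than $\beta$ forms a block by itself and, unless it is a leaf, is divided in turn. Group the other children greedily, from left to right, into maximal consecutive blocks of load at most $\beta$.

Two consecutive blocks have total load greater than $\beta$. Hence this set produces at most $2s/\beta+1\le3s/\beta$ blocks. Sets at the same depth are disjoint, so their loads sum to at most $W'$. The process thus partitions $\mathcal V$ into at most $C$ bands, which we call *chunks*. Each chunk is a leaf or has load at most $\beta$. By Proposition 1(4), the chunk tiles form one of the tilings enumerated in Step 3.

*Step 5: Error correction.* Keep the chunks of load greater than $\beta$, and process the others in any order. Let $\mathbf r$ be the sum, over processed chunks, of the replacement vector minus the reference vector. Initially $\mathbf r=0$. Each replacement will preserve size, so $\mathbf r\in2W'\operatorname{conv}\mathcal D$ throughout.

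Let the next chunk have load $s\le\beta$. Choose $\mathbf y\in\mathcal Y$ with $\|\mathbf r-\mathbf y\|\le2W'/\sqrt h$, and use the minimizer for this $\mathbf y$ and $s$. Let $\mathbf d$ be its vector minus the reference vector of the chunk.

The reference tiling of the chunk is a competitor in Step 1, so $\langle\mathbf y,\mathbf d\rangle\le0$. By (1), $\|\mathbf d\|\le2s$. Consequently,

$$
\|\mathbf r+\mathbf d\|^2
\le\|\mathbf r\|^2+2\langle\mathbf r-\mathbf y,\mathbf d\rangle+\|\mathbf d\|^2
\le\|\mathbf r\|^2+\frac{8W's}{\sqrt h}+4\beta s .
$$

The loads sum to at most $W'$, so the final error satisfies

$$
\|\mathbf r\|^2\le\frac{8W'^2}{\sqrt h}+4\beta W'\le\gamma^2 .
$$

The resulting tiling is on the list and has the same size as the reference tiling. ∎

## Appendix C. Technical Proofs for Section 5

**Proof of Lemma 1.**

(1) For a route $z_i$, put $x(\theta)=\sum_{e\in z_i}(m_e(\theta)-1/n)$. Greedy coloring divides its edges into $\Delta+1$ classes, none of which contains a neighboring pair. Within a class, the times are mutually independent given $\theta$. Keep only a class that contributes at least $x/(\Delta+1)$ to $x$. Then

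$$
\mathbb E[\exp(-T_i)\mid\theta]\le\exp\Big(-\frac{x}{\Delta+1}\Big)\le\frac{\Delta+1}{1+x}\le\frac{\Delta+1}{\sum_{e\in z_i}m_e}.
$$

The last step uses that the route has fewer than $n$ edges. By Cauchy–Schwarz,

$$
\frac1{\sum_{e\in z_i}m_e}\le\frac1{w(z_i)^2}\sum_{e\in z_i}\frac{w_e^2}{m_e}.
$$

Since $m_e\ge1/n$, we have $w_e\le2(\mathbb E\,m_e^2)^{1/2}$. Assumption 1 then gives $\mathbb E[1/m_e]\le2\kappa/w_e$. Therefore $\mathbb E\exp(-T_i)\le2(\Delta+1)\kappa/w(z_i)\le\delta$.

(2) For each $i$,

$$
\big(y_i(F)-y_i(F')\big)^+\le\sum_{e:(i,e)\in F'\setminus F}\big(1-\exp(-c_e)\big).
$$

Monotonicity and the Lipschitz bound give $u(y')\ge u(y)-L\sum_i(y_i-y'_i)^+$. Take expectations and use $\mathbb E[1-\exp(-c_e)]\le w_e$.

(3) This is the classical Bernstein estimate [11]. The polynomial is $\mathbb E\,u(Q_1/b,\dots,Q_K/b)$, where the $Q_i$ are independent binomial variables with parameters $b$ and $y_i$. Since $\mathbb E|Q_i/b-y_i|\le1/(2\sqrt b)$, its error is at most $LK/(2\sqrt b)\le L\delta/2$. Expanding the binomial probabilities bounds the absolute coefficient sum by $\big(\sum_j\binom bj2^{b-j}\big)^K=3^a$. ∎

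**Proof of Lemma 2.** Condition on $\theta$, and write $p_e=\mathbb E(1-Y_e)$ and $Y_S=\prod_{f\in S}Y_f$. The exponent of $\exp(-c_e)$ in $Y_e$ is an integer between $0$ and $a$. Hence $0\le\ell_{e,\alpha}\le p_e\le a\,m_e$, and $p_e=0$ on unused edges.

Partition the edges preceding $e$ into three sets: its neighbors $N_1$, the edges $N_2$ at distance two in the neighbor relation, and the rest $N_3$. Then $Y_{N_3}$ is independent of $(Y_e,Y_{N_1})$, and $Y_{N_2}$ is independent of $Y_e$. Put

$$
\sigma_e=\sum_{f\in N_1\cup N_2}p_f,\qquad
P_e^-=\mathbb E\prod_{f<e}Y_f,\qquad
P_e^+=\mathbb E\prod_{f\le e}Y_f .
$$

We have $P_e^-\le\mathbb EY_{N_3}\le P_e^-+\sigma_e$ and

$$
P_e^--P_e^+=\mathbb E\big[(1-Y_e)Y_{N_1}Y_{N_2}Y_{N_3}\big].
$$

Deleting the factor $Y_{N_2}$ increases this expectation to $\ell_{e,\alpha}\,\mathbb EY_{N_3}$. The increase is at most $\mathbb E[(1-Y_e)(1-Y_{N_2})]\le p_e\sigma_e$. It follows that

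$$
\big|P_e^+-(1-\ell_{e,\alpha})P_e^-\big|\le p_e\sigma_e .
$$

Replacing $1-\ell_{e,\alpha}$ by $\exp(-\ell_{e,\alpha})$ adds an error of at most $p_e^2$. These multipliers lie in $[0,1]$, so induction over the edges gives

$$
\big|M_\alpha-\exp(-\ell_\alpha)\big|\le\sum_ep_e(p_e+\sigma_e).
$$

Now average over $\theta$. For used edges $e,f$, Cauchy–Schwarz gives $\mathbb E_\theta[p_ep_f]\le a^2w_ew_f\le a^2\mu w_e$. Since $|N_1\cup N_2|\le\Delta^2$, the total error is at most $a^2(\Delta^2+1)\mu W'=\zeta/3$. ∎

**Proof of Lemma 3.** Let $E_0$ be the set of edges used by $H$ that have length greater than $\mu$. Then $|E_0|\le W/\mu$. Obtain $E_{j+1}$ from $E_j$ by adding all neighbors of $E_j$ that $H$ uses.

The layers $E_{j+1}\setminus E_j$ are disjoint. For some $j<\lceil W/\delta\rceil$, the traversals of $H$ on that layer therefore have total length at most $\delta$. Let $A$ be the set of all traversals of $H$ on $E_j$. Then $|A|\le K(W/\mu)(\Delta+1)^j$, and every stray traversal of $H$ lies on the chosen layer. ∎

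**Proof of Proposition 2.** The waste of a tile is at most its size. By Lemma 2 and the triangle inequality, each $\alpha$-component of (3) has root mean square at most $a\,w(B)$. These two bounds give (1).

Consider a tile $(X,B)$ of the tiling and an edge $e$ with $o(e)\in X$. The statistic $\ell_{e,\alpha}$ depends only on the traversals of $e$ and of its neighbors. Each of these has $o(e)$ in its footprint. By Proposition 1(1), those in $F$ all belong to $B$. Hence $\ell_{e,\alpha}(B^\circ;\theta)=\ell_{e,\alpha}(F^\circ;\theta)$. For the same reason, each stray traversal of $F$ is counted exactly once, in the tile containing its origin. Summing over the tiles proves the formula. ∎

## Appendix D. Technical Proofs for Section 2

**Proof of Theorem 1.** Cores have bounded cardinality, and the vectors (3) are rational and computable from the input tables. Algorithm 1 therefore runs in polynomial time.

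(1) Fix a plan $z^\star$. Let $I$ index its routes of length at most $W/K$, and let $H$ be the corresponding partial plan. Then $w(H)\le W$. By Lemma 1(1),

$$
|U(z^\star)-U_I(H)|\le KL\delta. \tag{5}
$$

Choose a core $A\subseteq H$ by Lemma 3. Let $F_\star\subseteq H$ be the skeleton of the reference tiling. By Theorem 2 and Proposition 2, this tiling has total waste at most $2\delta$.

For this $I$ and $A$, Algorithm 1 lists a tiling of size at most $W'$ whose vector is within $\gamma$ of the reference vector. Let $F$ be its skeleton, so that $w(F)\le W'$. Let $z$ be the resulting menu plan, and let $H'$ be its partial plan on $I$. None of these choices depends on $u$.

By the definition of the norm, the waste of the listed tiling is at most $2\delta+\sqrt2\gamma\le3\delta$. Every member of $H'\setminus(A\cup F^\circ)$ lies outside $F$ or is a stray member of $F$. Propositions 1(3) and 2 give

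$$
w\big(H'\setminus(A\cup F^\circ)\big)\le3\delta. \tag{6}
$$

For every $\alpha$, the definition of the norm also gives

$$
\mathbb E_\theta\big|\ell_\alpha(F^\circ;\theta)-\ell_\alpha(F_\star^\circ;\theta)\big|\le a\sqrt{2(b+1)^K}\,\gamma\le\zeta/3 .
$$

The map $x\mapsto\exp(-x)$ is $1$-Lipschitz on $[0,\infty)$. Apply Lemma 2 to $F^\circ$ and $F_\star^\circ$, and then use (2) with $0\le M_\alpha(A;\theta)\le1$. This yields

$$
\mathbb E_\theta\big|M_\alpha(A\cup F^\circ;\theta)-M_\alpha(A\cup F_\star^\circ;\theta)\big|\le\zeta .
$$

Thus the $\alpha$th mixed moments of $y(A\cup F^\circ)$ and $y(A\cup F_\star^\circ)$ differ by at most $\zeta$. (If $\alpha_i>0$ for some $i\notin I$, both moments vanish.) By Lemma 1(3),

$$
\big|U_I(A\cup F^\circ)-U_I(A\cup F_\star^\circ)\big|\le L\delta+3^a\zeta\le2L\delta. \tag{7}
$$

Finally, $A\cup F_\star^\circ\subseteq H$. Combining monotonicity, Lemma 1(2), and (5)–(7), we obtain

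$$
\begin{aligned}
U(z)\ge U_I(H')&\ge U_I(A\cup F^\circ)-3L\delta\\
&\ge U_I(A\cup F_\star^\circ)-5L\delta\\
&\ge U_I(H)-5L\delta\\
&\ge U(z^\star)-(K+5)L\delta=U(z^\star)-\varepsilon .
\end{aligned}
$$

(2) We show that any given plan can be evaluated within $\varepsilon$ in polynomial time. Construct $I$, $H$, and $A$ for it as above. By (5) and Lemmas 1(2) and 3, its utility is within $(K+1)L\delta$ of $U_I(A\cup H^\circ)$.

The core has bounded cardinality, so $M_\alpha(A;\theta)$ can be computed exactly. Equation (2) and Lemma 2 then give each required moment within $\zeta$. Substitute these moments into the Bernstein polynomial, allowing a further numerical error of $\delta$. The total error is at most $(K+1)L\delta+L\delta/2+2\delta\le\varepsilon$.

The menu plan with the largest estimate is within $3\varepsilon$ of optimal. Running the procedure with $\varepsilon/3$ completes the proof. ∎

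**Proof of Corollary 1.**

(1) If more than $1+1/p_{\min}$ units are sent, recalling all but one saves more than $1$ in price and loses at most $1$ in survival. An optimal set therefore has bounded cardinality. Enumerate all such sets, apply Theorem 1(2) to each, and compare the resulting plans using the evaluation procedure above. Accuracy $\varepsilon/3$ in each step suffices.

(2) Let $g$ be zero up to $\exp(-1-\varepsilon)$, one from $\exp(-1)$ onward, and linear in between. Its Lipschitz constant depends only on $\varepsilon$, and

$$
\mathbf 1\{t\le1\}\le g(\exp(-t))\le\mathbf 1\{t\le1+\varepsilon\}.
$$

Apply Theorem 1(2) with $u(y)=g(\max_iy_i)$. ∎

## Appendix E. Technical Proofs for Section 6

**Proof of Theorem 4.** In parts 1, 3, and 4, an edge is either open, with time zero, or blocked, with infinite time. We take $u(y)=\max_iy_i$, so that $U$ is the probability that some route is open.

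(1) Deciding whether a digraph has edge-disjoint paths from $a_1$ to $t_1$ and from $a_2$ to $t_2$ is NP-complete [10]. Given an instance with $m$ edges, put $\eta=1/(10(m+1))$. Let $s_1=a_1$, and add new nodes $s_2$ and $v^\star$. Add the edges $s_2\to a_2$ and $t_2\to v^\star$, each blocked with probability $\eta$. Add the edge $t_1\to v^\star$. This edge and every original edge are blocked with probability $\eta^2$. All blockages are independent.

Two routes that share an edge both fail with probability at least $\eta^2$. The same bound holds if the first route uses $t_2\to v^\star$, because the second must use $s_2\to a_2$. Every remaining plan gives a solution of the disjoint-paths instance, and every solution gives such a plan. Its failure probability is at most

$$
(m+1)\eta^2\,(2\eta+m\eta^2)\le\eta^2/4 .
$$

Accuracy $\varepsilon=\eta^2/2$ therefore decides the instance.

(2) We reduce from multicolored clique with $k\ge2$ color classes, which is W[1]-hard [9]. Form a series of stages, each consisting of parallel road edges. There is one stage for each color, with an edge for each vertex of that color. There is also one stage for each pair of colors, with an edge for each adjacent pair of vertices of those colors.

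Let $\theta$ be uniform on a binary vector space of polynomial size. Assign distinct nontrivial characters $\chi_v(\theta)\in\{-1,1\}$ to the vertices. These functions are orthonormal and have mean zero.

Put $N=4k(k-1)$ and define $t_0$ by $\exp(-t_0)=1-1/N$. The edge for a vertex $v$ takes time $t_0(k-1)(2+\chi_v)$. The edge for a pair $v,v'$ takes time $t_0(4-\chi_v-\chi_{v'})$. Each time is determined by $\theta$ and varies by a factor of at most three. Hence the assumptions hold with $\Delta=0$ and $\kappa=3$.

A route takes time $t_0(N+Q)$, where $Q$ is an integer combination of the characters and $|Q|\le N$. All its coefficients vanish exactly when every chosen pair consists of chosen vertices, that is, when the route encodes a clique.

Otherwise $\mathbb EQ=0$ and $\mathbb EQ^2\ge1$. Then $\mathbb EQ^+=\mathbb E|Q|/2\ge1/(2N)$, and so $\mathbb P(Q\ge1)\ge1/(2N^2)$.

Take $u(y)=\min\{y,y_0\}$ with $y_0=(1-1/N)^N\ge1/4$. A route that encodes a clique has utility $y_0$. Any other route loses at least $y_0/N$ whenever $Q\ge1$, so its utility is at most $y_0-1/(8N^3)$. Accuracy $\varepsilon=1/(9N^3)$ decides the instance and depends only on $k$.

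(3) Maximum cut is APX-hard on cubic graphs [1]. Given a cubic graph with $m$ edges, form one stage for each vertex $v$, with two parallel road edges $(v,0)$ and $(v,1)$. Routes correspond to binary assignments $x$.

For each ordered adjacent pair $(v,v')$, create an incident that blocks $(v,0)$ and $(v',1)$. A route avoids this incident exactly when $x_v=1$ and $x_{v'}=0$. It therefore avoids $\operatorname{cut}(x)$ of the $2m$ incidents.

Let the incidents occur independently with probability $1/m$, and use one traffic state. Each road edge shares an incident with three others, so Assumption 2(a) holds with $\Delta=3$. The utility is $(1-1/m)^{2m-\operatorname{cut}(x)}$. Each additional cut edge raises it by at least $(1-1/m)^{2m}/m\ge1/(16m)$.

The maximum cut has at least $m/2$ edges. Accuracy $\varepsilon$ thus gives a $(1-32\varepsilon)$-approximation to it, which is NP-hard for small fixed $\varepsilon$.

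(4) Use the same network. Let $\theta$ select one of the $2m$ incidents uniformly, and let only that incident occur. Times are deterministic given $\theta$, so Assumption 2 holds with $\Delta=0$. The utility is $\operatorname{cut}(x)/(2m)$, and accuracy $\varepsilon$ gives a $(1-4\varepsilon)$-approximation to maximum cut. ∎
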